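\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\waic}{\mathrm{WAIC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Sample Complexity of WAIC Selection between Bayesian Decision Trees:
A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations does WAIC need to prefer a true decision tree to a wrong
one? The main theorem of \citet{js2026} asserts that
$N\ge z_{1-\delta}^2\sigma^2/\Delta^2$ gives confidence $1-\delta$, where
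$\Delta$ and $\sigma^2$ are the per-observation mean and variance of the WAIC
difference, and reduces this to $N\ge5.41/\Delta$ at $\delta=0.05$.
That theorem is false as printed, so it cannot be proved at full strength.
We give counterexamples and short proofs of corrected statements.
First, one application of Cauchy--Schwarz proves the theorem, with no added
hypothesis, once $z_{1-\delta}^2$ is replaced by $(1-\delta)/\delta$.
Second, no smaller constant is valid for trees with Dirichlet-Multinomial
leaves.
Third, an explicit threshold of order $(m+\log(1/\delta))/\Delta$ holds when
class-probability ratios are bounded, where $m$ measures the size of the two
trees. Neither the dependence on size nor the condition on ratios can be
dropped. The positive results hold at every $N$ and use no limit theorem.
\end{abstract}

\section{Introduction}

Bayesian decision trees with Dirichlet-Multinomial (DM) leaves have a
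closed-form WAIC \citep{watanabe2010}, which makes the criterion convenient
for selecting and weighting trees. Let $D$ be the WAIC of a wrong tree minus
that of the true tree on $N$ observations, and write $\E D=N\Delta$ and
$\Var D=N\sigma^2$. The theorem ``Minimum sample size for WAIC selection'' of
\citet{js2026}, hereafter JS, claims for $\Delta>0$ that
\begin{equation}\label{eq:claim}
  N\ge z_{1-\delta}^2\,\frac{\sigma^2}{\Delta^2}
  \quad\Longrightarrow\quad \Pr(D>0)\ge1-\delta,
\end{equation}
where $z_{1-\delta}$ is the standard normal quantile. Substituting
$\sigma^2\approx2\Delta$ gives their threshold $2z_{1-\delta}^2/\Delta$, which
is $5.41/\Delta$ at $\delta=0.05$. This is the first of their four results and
the basis of their commitment threshold, and we take it as their main theorem.

The argument in JS invokes a central limit theorem and then treats $D$ as
exactly normal. That step fails, and so does \eqref{eq:claim}. We therefore
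prove a corrected theorem rather than the printed one.

\paragraph{Selection guarantees (Section~\ref{sec:waic}).}
Theorem~\ref{thm:main}(a) is \eqref{eq:claim} with the constant
$(1-\delta)/\delta$. Its proof is one line and needs no lemma.
Parts (b) and (c) establish a $1/\Delta$ law without assuming
$\sigma^2\approx2\Delta$. They follow by controlling $D$ with a single random
variable, the divergence of the empirical law from the true law.

\paragraph{Counterexamples (Section~\ref{sec:counter}).}
The constant $(1-\delta)/\delta$ is optimal, so part (a) is the strongest true
statement of the form \eqref{eq:claim}. The failure of \eqref{eq:claim}
persists in large samples. For fair-coin labels and a seven-leaf competitor,
both JS conditions for $95\%$ confidence hold for all large $N$, yet the error
probability tends to $25e^{-6}\approx0.062$.

\paragraph{Related work.}
We know of no earlier correction of \eqref{eq:claim}. Our tools are classical;
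the contribution is their application to this problem and the matching
examples.

\emph{Model comparison.}
\citet{vuong1989} separated the normal and chi-squared regimes for
log-likelihood differences, and \citet{shibata1976} computed limiting
overfitting probabilities for AIC. Proposition~\ref{prop:large}(a,b) carries
these phenomena over to WAIC. \citet{sivula2020} showed that normal
approximations to Bayesian leave-one-out differences can fail for similar
models and for small samples. The closest finite-sample result we know is
Theorem~2.18 of \citet{garivier2011}, an exponential bound on under-estimation
of context trees by penalised likelihood. It allows dependent data, and its
exponent involves the smallest positive transition probability.

\emph{Inequalities.}
Part (a) of our theorem is the inequality of \citet{cantelli1928}.
Proposition~\ref{prop:V} and its proof follow
\citet[Proposition~II.2 and Remark~3]{agrawal2020}; the same decomposition
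appears in \citet{mardia2020}. Part (b) follows the approach to testing of
\citet{chernoff1952} and \citet{hoeffding1965}, and its Jensen step is the
variational formula for R\'enyi divergence of order $1/2$
\citep[see][]{vanerven2014}. The comparison of Kullback--Leibler and Hellinger
distances in part (c) is also standard \citep[see][]{birge1998}. We prove each
of these in the form needed.

\paragraph{Paper organisation.}
Section~\ref{sec:model} fixes notation, Section~\ref{sec:waic} proves the
theorem, and Section~\ref{sec:counter} shows why the corrections are needed.
Section~\ref{sec:decision} treats model-averaging weights, and
Section~\ref{sec:discussion} describes the scope of the results.

\section{Model}\label{sec:model}

\subsection{Trees and data}

The observations $(x_i,y_i)$, $1\le i\le N$, are i.i.d., with labels in
$\{1,\dots,C\}$. We compare two fixed trees $T$ and $S$. The tree $T$ is
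\emph{true}: $p(y\mid x)$ is constant in $x$ on each of its leaves. The
competitor $S$ is arbitrary.

A \emph{cell} is an intersection of a leaf of $T$ with a leaf of $S$ that has
positive probability. We identify $x$ with its cell, write $\mu$ for its law,
and let $m$ be $C$ times the number of cells. Let
$P(x,y)=\mu(x)p(y\mid x)$ be the true law on the $m$ cell--label pairs, and let
$\hat P$ be the empirical law. For $U\in\{S,T\}$, let $\M_U$ be the set of laws
$Q(x,y)=\mu(x)q(y\mid x)$ with $q$ constant in $x$ on each leaf of $U$. Thus
$P\in\M_T$. Define
\[
  V=N\,\KL(\hat P\|P),\qquad
  B=\min_{Q\in\M_S}\Bigl(-\log\sum\sqrt{PQ}\Bigr).
\]
Here $B$ is the Bhattacharyya distance from $P$ to $\M_S$. It is positive
exactly when $P\notin\M_S$. Finally, let $R\ge1$ be the least constant such
that $p(y\mid x)\le R\,p(y\mid x')$ for every label $y$ and all cells $x,x'$ in
a common leaf of $S$, with $R=\infty$ if there is none.

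\subsection{WAIC for DM leaves}

Each leaf has a $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ prior with
$\alpha>0$. If leaf $j$ of $U$ holds $N_j$ observations, $n_{jc}$ of them in
class $c$, then, as in JS,
\begin{equation}\label{eq:waic}
  \tfrac12\waic(U)=\sum_{j,c}n_{jc}\Bigl[
  -\log\frac{n_{jc}+\alpha}{N_j+C\alpha}
  +\psi'(n_{jc}+\alpha)-\psi'(N_j+C\alpha)\Bigr],
\end{equation}
where $\psi'(u)=\sum_{r\ge0}(u+r)^{-2}$. Put
\[
  D=\waic(S)-\waic(T),\qquad \Delta=\frac{\E D}{N},\qquad
  \sigma^2=\frac{\Var D}{N},\qquad \kappa=(\alpha+2)m .
\]
WAIC \emph{selects} $T$ when $D>0$. These conventions match the proof in JS,
where $D$ has mean $N\Delta$ and variance $N\sigma^2$. Both $\Delta$ and
$\sigma^2$ depend on $N$.

\section{WAIC Consistency}\label{sec:waic}

\subsection{Gap and deviation bounds}

The two propositions here are not needed for part (a) of the theorem. Let
$L_U=-\sum_{j,c}n_{jc}\log(n_{jc}/N_j)$ be the minimum negative log-likelihood
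of the labels under $U$.

\begin{proposition}[WAIC--likelihood gap]\label{prop:gap}
For $U\in\{S,T\}$ and every sample, $0\le\frac12\waic(U)-L_U\le\kappa$.
\end{proposition}

\begin{proof}
Consider a leaf with $n\ge1$ observations and class counts $n_c$. The
logarithmic terms in \eqref{eq:waic} form a negative log-likelihood, so their
sum is at least the minimum. It exceeds the minimum by at most
$n\log(1+C\alpha/n)\le C\alpha$. The trigamma terms total between $0$ and $2C$,
because $\psi'$ is positive and decreasing and
$\psi'(n_c)\le n_c^{-2}+n_c^{-1}\le2/n_c$ for $n_c\ge1$. At most $m/C$ leaves
are occupied.
\end{proof}

Let $\Lambda_U=N\min_{Q\in\M_U}\KL(\hat P\|Q)$. The quantity
$N\,\KL(\hat P\|Q)$ differs from $-\sum_i\log q(y_i\mid x_i)$ by a term that
does not involve $q$. Hence $L_S-L_T=\Lambda_S-\Lambda_T$, and since
$P\in\M_T$,
\begin{equation}\label{eq:reduce}
  \bigl|\tfrac12D-(\Lambda_S-\Lambda_T)\bigr|\le\kappa,
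  \qquad 0\le\Lambda_T\le V .
\end{equation}

\begin{proposition}[Empirical divergence]\label{prop:V}
We have $\E V\le2m$, and
$\Pr\bigl(V\ge(\sqrt\ell+\sqrt{2m})^2\bigr)\le e^{-\ell}$ for every $\ell>0$.
\end{proposition}

\begin{proof}
Let $X\sim\mathrm{Bin}(n,\theta)$, and write $\kl$ for the divergence between
Bernoulli laws. Chernoff's bound states that $e^{-n\,\kl(r,\theta)}$ bounds
$\Pr(X\ge nr)$ for $r\ge\theta$ and $\Pr(X\le nr)$ for $r\le\theta$. So
$W=n\,\kl(X/n,\theta)$ satisfies $\Pr(W\ge v)\le2e^{-v}$. In other words, $W$
is stochastically dominated by $\log2$ plus a unit exponential variable.
Therefore $\E W\le2$ and $\E e^{sW}\le2^s/(1-s)\le e^{2s/(1-s)}$ for $0<s<1$.

Reveal the counts of the atoms of $P$ one at a time. Given the earlier counts,
the next is binomial, with $n$ the number of observations remaining and
$\theta$ the atom's share of the remaining probability. By the chain rule for
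$\KL$, $V$ is the sum of the corresponding variables $W$, taking $W=0$ when
$n=0$. There are at most $m$ of them, so successive conditioning gives
$\E V\le2m$ and $\E e^{sV}\le e^{2ms/(1-s)}$. Apply Markov's inequality with
$s=\sqrt\ell/(\sqrt\ell+\sqrt{2m})$.
\end{proof}

\subsection{Finite-sample selection}

\begin{theorem}[Sample size for WAIC selection]\label{thm:main}
Let $0<\delta<1$, $\ell=\log(1/\delta)$ and $t=(\sqrt\ell+\sqrt{2m})^2$.
WAIC selects $T$ with probability at least $1-\delta$ under any one of the
following conditions.

\smallskip\noindent\textup{(a)} Variance form: $\Delta>0$ and
\[
  N\ge\frac{1-\delta}{\delta}\cdot\frac{\sigma^2}{\Delta^2}.
\]

\noindent\textup{(b)} Distance form: $B>0$ and $N\ge(t+\kappa/2)/B$.

\smallskip\noindent\textup{(c)} The $1/\Delta$ form: $\Delta>0$, $R<\infty$ and
\[
  N\ge\frac{8+4\log R}{\Delta}
  \Bigl(\sqrt{\log(1/\delta)}+\sqrt{(\alpha+4)m}\Bigr)^2 .
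\]
\end{theorem}

\begin{proof}
(a) By Cauchy--Schwarz,
$0<\E D\le\E[D\,\one\{D>0\}]\le\sqrt{\E[D^2]\Pr(D>0)}$, so
\begin{equation}\label{eq:cantelli}
  \Pr(D>0)\ge\frac{N\Delta^2}{N\Delta^2+\sigma^2}\ge1-\delta .
\end{equation}

(b) For $Q\in\M_S$ with $\KL(\hat P\|Q)<\infty$, Jensen's inequality gives
\[
  \KL(\hat P\|P)+\KL(\hat P\|Q)
  =-2\sum_{\hat P>0}\hat P\log\frac{\sqrt{PQ}}{\hat P}
  \ge-2\log\sum\sqrt{PQ}\ge2B .
\]
Thus $\Lambda_S\ge2NB-V$, and \eqref{eq:reduce} yields, for every sample,
\begin{equation}\label{eq:key}
  \tfrac12D\ge2NB-2V-\kappa .
\end{equation}
Under (b) the right side is positive whenever $V<t$. By
Proposition~\ref{prop:V} this event has probability at least $1-\delta$.

(c) We show that (c) implies (b). For a leaf $j$ of $S$ with positive
probability, put $a_j(y)=\E[\sqrt{p(y\mid x)}\mid x\in j]$. For $Q\in\M_S$ with
leaf distributions $q_j$,
\[
  \sum\sqrt{PQ}=\sum_j\mu(j)\sum_y a_j(y)\sqrt{q_j(y)}.
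\]
By Cauchy--Schwarz, $B$ is attained at $q_j(y)=a_j(y)^2/\sum_c a_j(c)^2$. Fix
this $Q$. The denominator is at most $1$ by Jensen's inequality, so
$q_j(y)\ge\min_{x\in j}p(y\mid x)$, and hence $P\le RQ$.

The function $F(u)=u^2\log u^2-u^2+1$ has $F(1)=F'(1)=0$ and
$F''(u)=4+4\log u$. Taylor's theorem gives $F(u)\le(2+\log R)(u-1)^2$ on
$[0,\sqrt R]$. Taking $u=\sqrt{P/Q}$ and averaging under $Q$,
\[
  \KL(P\|Q)\le(2+\log R)\sum(\sqrt P-\sqrt Q)^2
  =(4+2\log R)(1-e^{-B})\le(4+2\log R)B .
\]
Also $\E\Lambda_S\le N\,\E\,\KL(\hat P\|Q)=\E V+N\,\KL(P\|Q)$. Together with
\eqref{eq:reduce} and $\E V\le2m\le\kappa$, this gives
\[
  N\Delta\le2\,\E\Lambda_S+2\kappa
  \le(8+4\log R)NB+4\kappa\le(8+4\log R)(NB+\kappa/2).
\]
Condition (c) now forces
$NB+\kappa/2\ge(\sqrt\ell+\sqrt{2m+\kappa})^2\ge t+\kappa$, which is (b).
\end{proof}

\begin{remark}[Relation to the printed formulas]\label{rem:relation}
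One may read \eqref{eq:claim} as a statement about $N\to\infty$, with $\delta$
and a law $P\notin\M_S$ held fixed. In that reading it follows from (b), which
gives the conclusion for all $N$ beyond an explicit bound.

The formula $2z_{1-\delta}^2/\Delta$ also survives as a limit. JS define
$\Delta$ on the deviance scale in their theorem, but their introduction calls
it a log-likelihood advantage, which would be $\Delta'=\Delta/2$. As
$\delta\to0$ with $m,\alpha,R$ fixed, $z_{1-\delta}^2\sim2\log(1/\delta)$, so
the threshold in (c) is $(2+\log R+o(1))\,z_{1-\delta}^2/\Delta'$. For weak
signals, where $R\to1$, this is their formula on the log-likelihood scale.
\end{remark}

\paragraph{Application to the knee data.}
If one grants the approximation $\sigma^2=2\Delta$, part (a) replaces
$5.41/\Delta$ by $38/\Delta$. Treating the values $\Delta=0.182$ and $0.134$
reported in JS as exact and constant in $N$, this gives sufficient sample
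sizes of $209$ and $284$. At $N=40$ and $\Delta=0.134$,
\eqref{eq:cantelli} guarantees a success probability above $0.72$.

\section{Counterexamples and Sharpness}\label{sec:counter}

Throughout this section $\alpha>0$ is arbitrary and fixed. The feature is
uniform on $[0,1]$, and leaves are intervals.

\subsection{The optimal constant}

\begin{proposition}[Sharpness of the variance form]\label{prop:sharp}
Let $0<\delta<1$ and $0<A<(1-\delta)/\delta$. There is an instance with $N=2$
and $P\notin\M_S$ in which $\Delta>0$ and $N>A\sigma^2/\Delta^2$, but
$\Pr(D<0)>\delta$.
\end{proposition}

\begin{proof}
Choose $\theta$ with $A/(1+A)<\theta<1-\delta$. Let $T$ have one leaf and $S$
have $k$ equiprobable leaves. Let the labels be independent of the features,
with $\Pr(y_1=y_2)=\theta$; this is possible for every $C\ge1/\theta$.

Put $g(u)=\log u-\psi'(u)$. The bracket in \eqref{eq:waic} equals
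$g(N_j+C\alpha)-g(n_{jc}+\alpha)$, so
\[
  D=4\bigl(a\,\one\{y_1=y_2\}-b\bigr)\,\one\{S\text{ separates }x_1,x_2\},
\]
where $a=g(2+\alpha)-g(1+\alpha)$ and $b=g(2+C\alpha)-g(1+C\alpha)$. Since
$g(u+1)-g(u)=\log(1+1/u)+u^{-2}$, both are positive, and $b\to0$ as
$C\to\infty$. Therefore, as $k,C\to\infty$,
\[
  \E D\to4a\theta,\qquad
  \frac{N\Delta^2}{\sigma^2}=\frac{(\E D)^2}{\Var D}\to\frac{\theta}{1-\theta}>A,
  \qquad \Pr(D<0)\to1-\theta>\delta .
\]
Fix $k$ and $C$ large enough that the three required strict inequalities hold.

To arrange $P\notin\M_S$, give $T$ a second leaf $[0,\varepsilon]$, with
$\varepsilon<1/k$, carrying a different label law. The law of $D$ changes by at
most $2\varepsilon$ in total variation, and $D$ is bounded uniformly in
$\varepsilon$. The strict inequalities persist for small $\varepsilon$.
\end{proof}

At $\delta=0.05$ we have $z_{1-\delta}^2<2.71$ and $(1-\delta)/\delta=19$, so
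\eqref{eq:claim} is false. Reading $\sigma^2$ as the variance of one
observation's contribution to $D$ does not repair it. With $N=2$ each
contribution equals $D/2$, so that reading only halves $\sigma^2$.

\subsection{Large samples}

\begin{proposition}[Failure for large $N$]\label{prop:large}
Let $C=2$ and $N\to\infty$.

\smallskip\noindent\textup{(a)}
Let the labels be fair coin flips independent of the features. Let $T$ have
one leaf and $S$ have seven equiprobable leaves. Then $N\Delta\to6$,
$N\sigma^2\to12$ and $\Pr(D<0)\to25e^{-6}>0.061$.

\smallskip\noindent\textup{(b)}
For every $A>0$ there are fixed trees and laws $P_N\notin\M_S$ with $R\to1$,
$N\Delta\to A$ and $\lim\Pr(D<0)>0.4$.

\smallskip\noindent\textup{(c)}
For every $\varepsilon\in(0,1)$ there are instances with $m=4$,
$N\Delta\to\infty$ and $\Pr(D>0)\le\varepsilon$.
\end{proposition}

\begin{proof}
Parts (a) and (b) share one limit. Let $U_1$ have one leaf and $U_k$ have
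$k=d+1$ equiprobable leaves. In leaf $j$, give class $1$ probability
$\frac12+\frac12h_j\sqrt{k/N}$, where $\sum h_j=0$ and $\sum h_j^2=\lambda$.
We claim that
\begin{equation}\label{eq:limit}
  \waic(U_1)-\waic(U_k)\longrightarrow\chi^2_d(\lambda)-2d
\end{equation}
in law and in the first two moments. Here $\chi^2_d(\lambda)$ is noncentral
chi-squared, with mean $d+\lambda$ and variance $2d+4\lambda$.

In either tree, a leaf with class counts $n_1,n_2$ contributes
$\phi_{2\alpha}(n_1+n_2)-\phi_\alpha(n_1)-\phi_\alpha(n_2)$ to
$\frac12\waic-L$, where $\phi_a(n)=n\log(1+a/n)-n\psi'(n+a)\to a-1$. All counts
tend to infinity in probability, so each leaf contributes $1+o_P(1)$.

Let $f_j$ be the frequency of class $1$ in leaf $j$, and $f$ its overall
frequency. Since $N_j/N\to1/k$ in probability, the binomial central limit
theorem shows that the variables $Z_j=2\sqrt{N/k}\,(f_j-\frac12)$ converge
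jointly to independent $\mathcal N(h_j,1)$ variables. Expanding $\kl$ to second
order at $(\frac12,\frac12)$,
\[
  2(L_{U_1}-L_{U_k})=2\sum_jN_j\,\kl(f_j,f)=\sum_j(Z_j-\bar Z)^2+o_P(1),
\]
where $\bar Z$ is the mean of the $Z_j$. This gives convergence in law. For the
moments, let $Q_0\in\M_{U_1}$ be uniform on the $m=2k$ pairs. By
$\log r\le r-1$,
\[
  0\le L_{U_1}-L_{U_k}\le N\,\KL(\hat P\|Q_0)\le Nm\sum(\hat P-1/m)^2 .
\]
Each $N\hat P(x,y)$ is binomial with mean $N/m+O(\sqrt N)$, so every moment of
the right side is bounded in $N$. With Proposition~\ref{prop:gap}, this gives
the uniform integrability needed for \eqref{eq:limit}.

(a) Take $T=U_1$, $S=U_7$ and $\lambda=0$. Then $D\to12-\chi^2_6$, which has
mean $6$ and variance $12$, and $\Pr(\chi^2_6>12)=e^{-6}(1+6+18)$.

(b) Take $T=U_k$, $S=U_1$ and $\lambda=d+A$. The limit of $D$ has mean $A$ and
variance $6d+4A$. It is distributed as a sum of $d$ independent copies of
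$(Z+\sqrt{1+A/d})^2-2$, with $Z$ standard normal. By Lyapunov's central limit
theorem, its probability of being negative tends to $1/2$ as $d\to\infty$.
Fix $d$ large.

(c) Let $S$ have one leaf. Let $T$ have one leaf of mass $\varepsilon/N$ on
which $y=1$, and another on which $y=2$. If no observation falls in the small
leaf then $D=0$, so $\Pr(D>0)\le\varepsilon$. Always $L_T=0\le L_S$. With
probability tending to $\varepsilon e^{-\varepsilon}$, exactly one observation
falls in the small leaf, and then $L_S\ge\log N$. Proposition~\ref{prop:gap}
gives $\E D\to\infty$.
\end{proof}

In (a), $N\Delta^2/\sigma^2\to3>z_{0.95}^2$ and $N\Delta\to6>5.41$, and even
$\sigma^2/\Delta\to2$. Every premise of the JS theorem therefore holds for
large $N$, while its conclusion fails. Parts (b) and (c) show that no universal
constant can replace $5.41$, on either scale of Remark~\ref{rem:relation}.
Theorem~\ref{thm:main}(c) needs both a dependence on $m$ and a restriction such
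as the one on $R$.

\section{Decision-Theoretic Implications}\label{sec:decision}

JS use their threshold to decide when to rely on the weights
$w_U\propto\exp(-\waic(U)/2)$. By \eqref{eq:key} and Proposition~\ref{prop:V},
with probability at least $1-\delta$,
\[
  w_S/w_T=e^{-D/2}\le\exp(-2NB+2t+\kappa).
\]
A tree that cannot represent the truth thus loses weight exponentially fast, at
a non-random rate. A tree that only adds unnecessary splits can behave
differently. In Proposition~\ref{prop:large}(a), $w_S/w_T$ converges in law to
$\exp(\chi^2_6/2-6)$, so the weights do not concentrate on $T$ as $N$ grows.

\section{Discussion}\label{sec:discussion}

Both shapes of threshold proposed in JS, $\sigma^2/\Delta^2$ and $1/\Delta$,
have valid finite-sample versions. Their proofs need neither a normal
approximation nor a comparison with leave-one-out cross-validation.

\paragraph{Practical implications.}
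The value $5.41/\Delta$ should not be reported as a $95\%$ guarantee. The
conditions of Theorem~\ref{thm:main} are sufficient only, so a sample below
them is not thereby predicted to fail.

\paragraph{Extensions.}
The proof of Theorem~\ref{thm:main}(a) uses only two moments of $D$. It
therefore also covers fixed designs, dependent observations and trees chosen
from the data. For $K$ competitors, apply the theorem to each with $\delta/K$.

\paragraph{Limitations.}
Parts (b) and (c) assume fixed trees and i.i.d.\ data, and their constants are
not optimised. The constant in (a) is optimal over all $N$ and $C$; it may be
improvable in restricted families. All the conditions involve population
quantities, and we do not address their estimation. We neither use nor reprove
the other three results of JS.

\end{document}
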